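# ROCMap: Serving Every Consumer of a Private Sum from One Release

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well a single differentially private release of a sum can serve consumers with different priors and loss functions. For a count, Ghosh, Roughgarden and Sundararajan showed that one mechanism is optimal for all consumers at once. Brenner and Nissim proved that this fails for sums of records in $\{0,\dots,\Delta\}$ when $\Delta\ge2$, and asked for an approximate substitute. We answer their question for sums with matching upper and lower bounds.

First, every consumer can post-process the Laplace mechanism to obtain a loss at most $(1+e^\varepsilon)/2$ times that of the best $\varepsilon$-private mechanism tailored to her. Second, this factor is optimal among all mechanisms as $\Delta\to\infty$. For real-valued records, no finite privacy budget improves it. Third, the least budget at which one release matches every tailored $\varepsilon$-private mechanism exactly is $\Theta(\varepsilon+\min\{\varepsilon,1\}\log\Delta)$. Our main tool, `ROCMap`, adapts ROC transport from fair post-processing. It also extends universal optimality for counts to $(\varepsilon,\delta)$-privacy and Gaussian privacy.

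## 1 Introduction

Statistical agencies publish totals, such as the payroll of a district or the number of days its residents spent in hospital. *Differential privacy* (DP) [1] protects the contributors by randomizing the total. The published number is read by many *consumers*, who differ in what they already know and in which errors hurt them. Each would prefer noise designed for her. A separate release for every consumer, however, would exhaust the privacy budget.

**Universal Mechanisms** For a count this conflict disappears. Ghosh, Roughgarden and Sundararajan [2] proved that every Bayesian consumer can post-process the geometric mechanism into a mechanism that is optimal for her. Gupte and Sundararajan [3] proved the same for minimax consumers.

**The Obstacle for Sums** Brenner and Nissim [4] showed that no such mechanism exists for a sum once a record can take the values $0,1,2$. They proposed looking for an approximate form of universal optimality that can be achieved for sums and other queries [4, Section 1.1 of the arXiv version]. There are two standard relaxations. One allows the loss of each consumer to grow by a common factor. The other gives the common release a larger privacy budget than the tailored ones. We determine the cost of both for sums.

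**Our Approach:** We start from `FROC`, the fair post-processing method of Vummintala, Das and Gujar [5]. It views a score as a family of threshold classifiers and moves the ROC point of each threshold to the boundary of a permitted region. Points under an ROC curve can be realized by post-processing, so the moved points yield a new classifier, built once for all thresholds.

We apply this view to the mechanism tailored to a consumer. At each threshold $t$, that mechanism classifies the sum as "at most $t$" or "above $t$". Her loss is a nonnegative combination of the false positive and false negative rates of these classifiers. Privacy confines their ROC points to a polygon. We show that multiplying both error rates by $(1+e^\varepsilon)/2$ moves this polygon under the ROC curve of the Laplace mechanism. We then realize the moved points for all thresholds with a single monotone map.

**Our Contributions:**

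- We prove a transport theorem that turns pairwise containment of ROCs, with a multiplicative slack, into a guarantee for every consumer (Theorem 4.1).
- We prove that the Laplace mechanism serves every consumer of a sum within the factor $(1+e^\varepsilon)/2$, for every database size and record range (Theorem 4.2).
- We prove that this factor is optimal. Any smaller constant requires a budget of order $\log\Delta$ (Theorem 4.3 and Corollary 4.4).
- We determine, up to absolute constants, the least budget that makes one release as good as every tailored mechanism (Theorem 4.5).
- As a by-product, we extend the theorems of [2, 3] on counts to $f$-DP (Theorem 4.6).

### 1.1 Related Work

**Optimal private release of a statistic** Our model is that of [2, 3, 4]. Geng and Viswanath [6] prove that staircase noise is optimal for a worst-case cost. Their consumer has no side information, and the best staircase depends on her loss. Chen, Pal and Golubchik [7] study the Bayesian setting through experiments and conjectures.

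Fernandes, McIver and Morgan [8] prove a universal optimality theorem for the Laplace mechanism under *metric* privacy; see also [9]. There the competing mechanisms must make close values much harder to distinguish than DP requires, so the obstacle of [4] does not arise. Schmutte and Yoder [10] treat counts by comparing information structures. For sums under ordinary DP, we know of no earlier bounds on the universal ratio or budget beyond the impossibility theorem of [4].

**Privacy as a constraint on ROCs** The testing view of privacy is developed in [11, 12]. Awan and Slavković [13] and Awan and Vadhan [14] construct noise whose ROC meets the constraint exactly, and derive most powerful tests for binary data. Awan and Ramasethu [15] prove that its discrete version is stochastically smallest among *additive* integer noises at sensitivity one. Theorem 4.6 compares this noise with all oblivious mechanisms, under all priors.

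**Post-processing of scores** The realization of points under an ROC curve was used for fairness by Hardt, Price and Srebro [16]. From [5] we take the idea of transporting a whole curve with a prescribed slack. We do not use its theorems. Without slack, Theorem 4.1 is a version of the classical arguments of Karlin and Rubin [17] and Lehmann [18], and Theorem 4.6 is essentially their argument combined with [14]. The results on sums need the slack and the further constructions below.

**Comparing with all thresholds** Hilbert-type matrices were used to bound the margin of threshold functions in [19]. Our lower bound uses the same kernel, together with its $\ell^p$ bounds to handle large budgets. Our comparison mechanism combines two familiar devices from local privacy: sampling one level of a hierarchy [20] and hashing to a random sign [21].

## 2 Preliminaries

### 2.1 Sum Queries and Privacy

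A database has $n\ge1$ records in $\{0,\dots,\Delta\}$. Its sum $x$ lies in $\mathcal X=\{0,\dots,N\}$, where $N=n\Delta$. Two sums arise from databases differing in at most one record exactly when $|x-x'|\le\Delta$. We call such sums *neighbors*. As in [2, 3, 4], mechanisms are *oblivious*: the law of the output $M(x)$ depends only on the sum.

**Definition 2.1 (Privacy).** $M$ is *$\varepsilon$-DP* if $\mathbb P(M(x)\in A)\le e^\varepsilon\,\mathbb P(M(x')\in A)$ for all neighbors $x,x'$ and all events $A$.

Throughout, $\varepsilon>0$ and
$$\alpha=e^{-\varepsilon},\qquad R_\varepsilon=\frac{1+e^\varepsilon}{2}=\frac{1+\alpha}{2\alpha}.$$
Applying the definition to $A$ and to its complement gives
$$\mathbb P(M(x)\in A)\ \ge\ f\big(\mathbb P(M(x')\in A)\big)\tag{1}$$
with $f(p)=f_\varepsilon(p)=\max\{\alpha p,\ 1-(1-p)/\alpha\}$.

More generally, an *$f$-DP* mechanism [12] satisfies (1) for a symmetric trade-off function $f$. We use the convention of [15], in which $f:[0,1]\to[0,1]$ is continuous, convex and nondecreasing, with $f(p)\le p$. We exclude the identity function. Both $(\varepsilon,\delta)$-DP and Gaussian DP are special cases.

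### 2.2 Consumers

**Definition 2.2 (Consumer).** A consumer $\mathsf c$ has a loss $\ell(x,r)\ge0$ for answering $r\in\mathcal X$ when the sum is $x$. For each $x$, the loss is a nondecreasing function of $|r-x|$. For a mechanism $M$ with outputs in $\mathcal X$:

- a *Bayesian* consumer has a prior $\pi$, and her risk is $\sum_x\pi(x)\,\mathbb E\,\ell(x,M(x))$;
- a *minimax* consumer has a nonempty set of possible sums, and her risk is the maximum of $\mathbb E\,\ell(x,M(x))$ over that set.

A *remap* $T$ is a possibly randomized function from the outputs of a release $U$ to $\mathcal X$. Let $\mathrm{cost}_{\mathsf c}(U)$ be the infimum of the risk of $T\circ U$ over all remaps. Let $\mathrm{OPT}_{\mathsf c}(\varepsilon)$ be the infimum of the risk over all $\varepsilon$-DP mechanisms.

### 2.3 Problem Formulation

**Definition 2.3 (Universality).** A release $U$ is *$(R,\varepsilon)$-universal* if
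$$\mathrm{cost}_{\mathsf c}(U)\le R\cdot\mathrm{OPT}_{\mathsf c}(\varepsilon)\quad\text{for every consumer }\mathsf c.$$

We want the best *ratio* and the best *budget*:
$$\rho(\varepsilon,\Delta,n)=\inf\{R:\text{ some }\varepsilon\text{-DP release is }(R,\varepsilon)\text{-universal}\},$$
$$\beta(\varepsilon,\Delta,n)=\inf\{\kappa:\text{ some }\kappa\text{-DP release is }(1,\varepsilon)\text{-universal}\}.$$
For $\Delta=1$, we have $\rho=1$ and $\beta=\varepsilon$ by [2, 3]. For $\Delta\ge2$, no $\varepsilon$-DP release is $(1,\varepsilon)$-universal by [4].

## 3 Our Approach

Section 3.1 turns mechanisms into ROC points, and Section 3.2 describes where privacy allows these points to lie. Section 3.3 gives the transport algorithm. Section 3.4 uses it to build an exactly universal release.

### 3.1 Threshold Model

Let $M$ have outputs in $\mathcal X$. For a threshold $t$ and sums $x\le t<x'$, define
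$$a_x(t)=\mathbb P(M(x)>t),\qquad b_{x'}(t)=\mathbb P(M(x')\le t).$$
These are a false positive rate and a false negative rate. We write ROC points in these two coordinates, and compare points coordinatewise.

A *score* $S$ is a real-valued mechanism such that each $S(x)$ has a continuous distribution function $F_x$.

**Definition 3.1 (ROC Space).** For $x<x'$, let
$$\mathcal E_S(x,x')=\{(a,b)\in[0,\infty)^2:\ 1-F_x(c)\le a\text{ and }F_{x'}(c)\le b\text{ for some }c\in[-\infty,\infty]\}.$$

In the usual ROC plot, this is the region under the curve of $S$ for testing $x$ against $x'$. It is closed under increasing either coordinate.

### 3.2 ROCs Permitted by Privacy

Let $f^k$ be the $k$-fold composition of $f$, with $f^0$ the identity.

**Definition 3.2 (Privacy Region).** For an integer $k\ge0$, let
$$\Omega_k=\{(a,b)\in[0,\infty)^2:\ a\ge f^k((1-b)_+)\}.$$

We use the following result of [14], restated in [15, Definition 7, Lemma 8 and Proposition 9]. For every $f$ as above there is a symmetric, continuously distributed *canonical noise* $Z$ with two properties. Adding $Z$ to a statistic of sensitivity one is $f$-DP. Its tail $G(z)=\mathbb P(Z>z)$ satisfies
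$$G(z+1)=f(G(z))\quad\text{whenever }G(z)<1.\tag{2}$$

For $f_\varepsilon$, this is the *staircase noise* with density $\frac{1-\alpha}{1+\alpha}\alpha^{|j|}$ on $[j-\frac12,j+\frac12)$ for $j\in\mathbb Z$. Its tail is linear between consecutive half-integers, and
$$G(i+\tfrac12)=\frac{\alpha^{i+1}}{1+\alpha}\qquad(i=0,1,2,\dots).\tag{3}$$

**Lemma 3.1 (Privacy Boundary).** *Let $k\ge0$ be an integer.*

1. *If $M$ is $f$-DP and $|x-x'|\le k\Delta$, then $\big(\mathbb P(M(x)\in A),\,\mathbb P(M(x')\notin A)\big)\in\Omega_k$ for every event $A$.*
2. *Every point of $\Omega_k$ is at least $(G(u),G(k-u))$ for some $u\in[-\infty,\infty]$.*
3. *If $S(x)=s_x+Z$ for real numbers $s_x$, and $s_{x'}-s_x\ge k$, then $\Omega_k\subseteq\mathcal E_S(x,x')$.*

The lemma locates the difficulty with sums. Consider two sums at distance slightly above $k\Delta$. A mechanism tailored to this pair can use all of $\Omega_{k+1}$, whereas additive noise separates the pair by only about $k$ steps. The next lemma prices the missing step.

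The *Laplace score* is $S(x)=x/\Delta+Y$, where $Y$ has density $\frac\varepsilon2e^{-\varepsilon|y|}$. Up to scaling, it is the usual $\varepsilon$-DP Laplace mechanism [1].

**Lemma 3.2 (Corner Shift).** *Let $f=f_\varepsilon$ and let $S$ be the Laplace score. For $x<x'$ and $k=\lfloor(x'-x)/\Delta\rfloor$,*
$$R_\varepsilon\cdot\Omega_{k+1}\subseteq\mathcal E_S(x,x').$$

### 3.3 Transporting ROCs

`ROCMap` takes a score $S$, a target mechanism $M$ and a slack $R$. At each threshold, it lowers the cut-off on $S$ as far as the allowed false positive rates permit.

**Algorithm 1: ROCMap**

**Require:** the distribution functions $F_x$ of $S$; a target $M$; a slack $R\ge1$.
**Ensure:** a nondecreasing remap $T:\mathbb R\to\mathcal X$.

1. For each $0\le x\le t\le N-1$, let $c_{t,x}$ be the least $c\in[-\infty,\infty]$ with $1-F_x(c)\le R\,a_x(t)$.
2. For each $0\le t\le N-1$, set $c_t=\max_{x\le t}c_{t,x}$.
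3. Return $T(y)=|\{t:c_t<y\}|$.

The curator only publishes $S(x)$ and needs no information about the consumers. A Bayesian consumer need not compute $M$ either, since her Bayes-optimal remap is at least as good as $T$.

### 3.4 Obtaining an Exactly Universal Release

To remove the slack, we let the consumer produce two candidate answers and choose between them by a noisy comparison. The curator does not know the candidates. One release must therefore support a comparison with every possible midpoint.

**Lemma 3.3 (Comparator).** *Let $D\ge2$ be an integer and let $0<\eta\le1/8$. On any finite interval of nonnegative integers there are a mechanism $C$ and randomized decoders $\sigma_w$ with values in $\{\pm1\}$ such that:*

1. *$C$ is $26\eta\lceil\log_2D\rceil$-DP for inputs at distance at most $D$;*
2. *for all $z\ne w$ in the interval, $\sigma_w(C(z))=\operatorname{sgn}(z-w)$ with probability at least $(1+\eta)/2$.*

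**Algorithm 2: ROCMap with a comparison** (for $\varepsilon\le1/20$)

*Curator, holding $x$:*

1. Set $\eta=2(e^\varepsilon-1)$. Let $C$ be the comparator on $\{0,\dots,2N\}$ with $D=2\Delta$.
2. Let $S(x)=\lfloor x/\Delta\rfloor+Z$, where $Z$ is staircase noise for $f_\varepsilon$.
3. Publish two samples $y_1,y_2$ of $S(x)$ and one sample of $C(2x)$, all independent.

*Consumer, with target $M$:*

4. Run Algorithm 1 on $S$, with slack $1$ and target $\widetilde M(x)=M(\Delta\lfloor x/\Delta\rfloor)$, to obtain $T$.
5. Set $r_1=T(y_1)$ and $r_2=T(y_2)$.
6. Answer $\max\{r_1,r_2\}$ if $\sigma_{r_1+r_2}(C(2x))=+1$, and $\min\{r_1,r_2\}$ otherwise.

## 4 Theoretical Analysis

### 4.1 Transport Analysis

**Theorem 4.1 (Transport).** *Let $R\ge1$, and suppose that $R\cdot(a_x(t),b_{x'}(t))\in\mathcal E_S(x,x')$ for all $x\le t<x'$. Then the remap $T$ of Algorithm 1 satisfies*
$$\mathbb E\,\ell(x,T(S(x)))\le R\cdot\mathbb E\,\ell(x,M(x))$$
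*for every $x$ and every loss $\ell$.*

The proof also covers asymmetric losses that are nondecreasing as $r$ moves away from $x$ on either side.

### 4.2 Loss Ratio Analysis

**Theorem 4.2 (Upper Bound).** *For all $\varepsilon$, $\Delta$ and $n$, the $\varepsilon$-DP Laplace mechanism is $(R_\varepsilon,\varepsilon)$-universal.*

**Theorem 4.3 (Lower Bound).** *Let $\Delta\ge2$ and $n\ge1$. If a $\kappa$-DP release is $(R,\varepsilon)$-universal, then*
$$R\ \ge\ \frac{1+e^\varepsilon}{2}\Big(1-\frac{36\kappa}{\ln\Delta}\Big).$$
*This holds even if universality is required only for Bayesian consumers with convex losses, or only for minimax consumers with convex losses.*

**Corollary 4.4 (Optimal Ratio).** *For every $\varepsilon$, uniformly in $n$,*
$$\lim_{\Delta\to\infty}\rho(\varepsilon,\Delta,n)=\frac{1+e^\varepsilon}{2}.$$
*For records in the real interval $[0,1]$ and real answers, the best ratio is exactly $(1+e^\varepsilon)/2$. The Laplace mechanism attains it, and no release with a finite budget $\kappa$ improves it.*

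### 4.3 Privacy Budget Analysis

**Theorem 4.5 (Optimal Budget).** *For $\Delta\ge2$ and all $\varepsilon$ and $n$,*
$$\max\Big\{\varepsilon,\ \frac{\tanh(\varepsilon/2)}{36}\ln\Delta\Big\}\ \le\ \beta(\varepsilon,\Delta,n)\ \le\ \varepsilon+\ln(2\Delta).$$
*If $\varepsilon\le1/20$, then also $\beta(\varepsilon,\Delta,n)\le55\,\varepsilon\lceil\log_2(2\Delta)\rceil$. Hence, with absolute constants,*
$$\beta(\varepsilon,\Delta,n)=\Theta\big(\varepsilon+\min\{\varepsilon,1\}\log\Delta\big).$$

Together these results give a sharp transition for fixed $\varepsilon$. The ratio $R_\varepsilon$ needs no extra budget. Every fixed ratio in $[1,R_\varepsilon)$ needs budget $\Theta(\log\Delta)$, the same order as exact optimality.

### 4.4 Counts under Other Privacy Notions

**Theorem 4.6 (Counts).** *Let $\Delta=1$ and let $Z$ be canonical noise for $f$. For every $f$-DP mechanism $M$ with outputs in $\mathcal X$, some deterministic remap of $x+Z$ has risk at most that of $M$ for every consumer. In particular, the Gaussian mechanism $x+\mathcal N(0,\mu^{-2})$ is universally optimal under $\mu$-Gaussian DP.*

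Appendix B contains all proofs. The main line of argument has three steps.

*Step 1:* The boundary of $\Omega_{k+1}$ is piece-wise linear. After scaling by $R_\varepsilon$, each corner is attainable by a threshold on the Laplace score. Convexity covers the edges, and transport gives Theorem 4.2.

*Step 2:* Consider consumers whose priors decay like $1/|x-t|$ around a threshold $t$. Their gain from a release is governed by the Hilbert transform of its likelihood function. This transform cannot be large at most $t$, which gives Theorem 4.3.

*Step 3:* Choosing between two candidates with advantage $\eta$ lowers an error probability $p$ to $p-\eta p(1-p)$. For $\eta=2(e^\varepsilon-1)$, this recovers one full step of privacy, which gives the small-$\varepsilon$ bound of Theorem 4.5.

## 5 A Worked Example

Our results are theoretical, and we report no experiments. We illustrate Algorithm 1 on the instance behind the impossibility theorem of [4]. Take $n=1$, $\Delta=2$ and $e^\varepsilon=4$, so that $R_\varepsilon=5/2$. The target $M$ reports the true value with probability $2/3$ and each other value with probability $1/6$. On the Laplace score, the algorithm returns $c_0=-\log_43$ and $c_1=\log_4(12/5)$.

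| Threshold $t$ | Sum $x$ | Error rate of $M$ | Allowed rate | Rate after `ROCMap` |
|---|---|---|---|---|
| 0 | 0 | 1/3 | 5/6 | 5/6 |
| 0 | 1 | 1/6 | 5/12 | 1/12 |
| 0 | 2 | 1/6 | 5/12 | 1/24 |
| 1 | 0 | 1/6 | 5/12 | 5/24 |
| 1 | 1 | 1/6 | 5/12 | 5/12 |
| 1 | 2 | 1/3 | 5/6 | 3/10 |

At stronger privacy levels the guarantee is much closer to one. For example, $R_\varepsilon<1.33$ at $\varepsilon=0.5$, and $R_\varepsilon<1.06$ at $\varepsilon=0.1$.

## 6 Conclusion

We determined how much universal optimality survives when a count is replaced by a sum. At the same privacy level, the best factor valid for all sums is $(1+e^\varepsilon)/2$, and the Laplace mechanism achieves it. Exact optimality returns at budget $\Theta(\varepsilon+\min\{\varepsilon,1\}\log\Delta)$. We have not determined $\rho$ exactly at a fixed finite $\Delta$, or the sharp factor against non-oblivious competitors, for which Appendix C gives the bound $e^\varepsilon$. The questions of [4] on histograms and composition are outside the scope of this paper.

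# Appendix

## A Notation Table

| Notation | Description |
|---|---|
| $\Delta,\ \mathcal X$ | Largest record value; set of possible sums |
| $\varepsilon,\ \kappa$ | Budget of the tailored mechanisms; budget of the common release |
| $\alpha,\ R_\varepsilon$ | $e^{-\varepsilon}$; $(1+e^\varepsilon)/2$ |
| $a_x(t),\ b_{x'}(t)$ | False positive and false negative rates of the target |
| $\mathcal E_S(x,x')$ | ROC space of the score $S$ |
| $\Omega_k$ | Error pairs permitted across $k$ neighbor steps |
| $G,\ \Lambda$ | Tails of the canonical noise and of the Laplace noise |

## B Theoretical Results

### B.1 Privacy Boundary

*Proof of Lemma 3.1.*

(1) Join $x'$ to $x$ by $k$ neighbor steps, repeating a point if necessary. Apply (1) at each step and use that $f$ is nondecreasing.

(2) Let $(a,b)\in\Omega_k$ and $p=(1-b)_+$. Let $z$ be the largest point of $[-\infty,\infty]$ with $G(z)=p$. We claim that $G(z+k)=f^k(p)$.

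- If $0<p<1$, iterate (2).
- If $p=0$, both sides vanish.
- If $p=1$, then $G(z')<1$ for all $z'>z$, so $G(z'+k)=f^k(G(z'))$. Let $z'\downarrow z$ and use continuity.

Put $u=z+k$. Then $G(u)=f^k(p)\le a$. By symmetry of $Z$, $G(k-u)=G(-z)=1-p\le b$.

(3) The cut-off $c=s_x+u$ has false positive rate $G(u)$. Its false negative rate is $G(s_{x'}-s_x-u)\le G(k-u)$. Now apply part 2. ∎

### B.2 Corner Shift

*Proof of Lemma 3.2.* Write $\mathcal E=\mathcal E_S(x,x')$ and $\tau=(x'-x)/\Delta\ge k$. The Laplace tail $\Lambda(z)=\mathbb P(Y>z)$ equals $\alpha^z/2$ for $z\ge0$, and $\Lambda(-z)=1-\Lambda(z)$.

*The set $\mathcal E$ is convex.* The cut-off $x'/\Delta+z$ has error pair $(\Lambda(z+\tau),1-\Lambda(z))$. Hence
$$\mathcal E=\{(a,b)\in[0,\infty)^2:\ a\ge\varphi((1-b)_+)\},\qquad\text{where }\varphi(\Lambda(z))=\Lambda(z+\tau).$$
The derivative $\varphi'(\Lambda(z))=e^{-\varepsilon(|z+\tau|-|z|)}$ is positive and nonincreasing in $z$. Since $\Lambda$ is decreasing, $\varphi$ is increasing and convex. Thus $\mathcal E$ is convex.

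*Query points.* For $i\in\mathbb Z$, the cut-off $x/\Delta+i$ has error pair $(\Lambda(i),\Lambda(\tau-i))$. As $\tau\ge k$, it follows that
$$Q_i=(\Lambda(i),\Lambda(k-i))\in\mathcal E.$$

*Corners.* We claim that
$$R_\varepsilon\,G(i+\tfrac12)\ge\Lambda(i)\qquad\text{for all }i\in\mathbb Z.\tag{4}$$
For $i\ge0$, both sides equal $\alpha^i/2$ by (3). For $i=-j<0$, symmetry and (3) show that the difference between the two sides is
$$\frac{1+\alpha}{2\alpha}\Big(1-\frac{\alpha^j}{1+\alpha}\Big)-\Big(1-\frac{\alpha^j}2\Big)=\frac{(1-\alpha)(1-\alpha^j)}{2\alpha}\ge0.$$
Let $V_i=\big(G(i+\frac12),\,G(k-i+\frac12)\big)$. Applying (4) to $i$ and to $k-i$ gives $R_\varepsilon V_i\ge Q_i$. Therefore $R_\varepsilon V_i\in\mathcal E$.

*Edges.* Let $V(u)=(G(u),G(k+1-u))$. For $u\in[i+\frac12,i+\frac32]$, both coordinates are linear in $u$, so $V(u)$ lies on the segment from $V_i$ to $V_{i+1}$. Convexity gives $R_\varepsilon V(u)\in\mathcal E$. For $u=\pm\infty$, the point $V(u)$ is $(0,1)$ or $(1,0)$. Both lie in $\mathcal E$, and so do their multiples by $R_\varepsilon\ge1$. By Lemma 3.1(2), every point of $\Omega_{k+1}$ is at least some $V(u)$, which completes the proof. ∎

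### B.3 Transport

*Proof of Theorem 4.1.* Each $c_{t,x}$ exists because $F_x$ is continuous and $F_x(\infty)=1$.

*The cut-offs are ordered.* Since $a_x(t+1)\le a_x(t)$, we have $c_{t+1,x}\ge c_{t,x}$. The maximum defining $c_{t+1}$ also ranges over a larger set. Hence $c_0\le\dots\le c_{N-1}$, and $T(y)>t$ holds exactly when $y>c_t$.

*False positives.* For $x\le t$, we have $c_t\ge c_{t,x}$, so
$$\mathbb P(T(S(x))>t)=1-F_x(c_t)\le R\,a_x(t).\tag{5}$$

*False negatives.* Let $x\le t<x'$. By hypothesis, some $c$ satisfies $1-F_x(c)\le R\,a_x(t)$ and $F_{x'}(c)\le R\,b_{x'}(t)$. The first inequality gives $c\ge c_{t,x}$. The second then gives $F_{x'}(c_{t,x})\le R\,b_{x'}(t)$. Maximizing over $x\le t$,
$$\mathbb P(T(S(x'))\le t)=F_{x'}(c_t)\le R\,b_{x'}(t).\tag{6}$$

*Losses.* Fix $x$ and put $\omega_t=|\ell(x,t+1)-\ell(x,t)|$. The loss is nondecreasing away from $x$, so
$$\ell(x,r)=\ell(x,x)+\sum_{t\ge x}\omega_t\,\mathbb I(r>t)+\sum_{t<x}\omega_t\,\mathbb I(r\le t).$$
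Take expectations with $r=T(S(x))$. Apply (5) and (6) termwise, and use $\ell(x,x)\le R\,\ell(x,x)$. ∎

*Proof of Theorem 4.2.* Let $M$ be any $\varepsilon$-DP mechanism with outputs in $\mathcal X$. For $x\le t<x'$, put $k=\lfloor(x'-x)/\Delta\rfloor$. Lemma 3.1(1) gives $(a_x(t),b_{x'}(t))\in\Omega_{k+1}$. By Lemma 3.2, Theorem 4.1 applies to the Laplace score with $R=R_\varepsilon$. Its conclusion holds at every $x$, so it bounds both Bayesian and minimax risks. ∎

*Proof of Theorem 4.6.* Let $S(x)=x+Z$. For $x\le t<x'$, parts 1 and 3 of Lemma 3.1 give
$$(a_x(t),b_{x'}(t))\in\Omega_{x'-x}\subseteq\mathcal E_S(x,x').$$
Apply Theorem 4.1 with $R=1$.

For Gaussian DP, $f(p)=\Phi(\Phi^{-1}(p)-\mu)$, where $\Phi$ is the standard normal distribution function. The Gaussian mechanism is $f$-DP [12], and its tail $G(z)=\Phi(-\mu z)$ satisfies (2). ∎

### B.4 Lower Bound

The discrete Hilbert transform is $Hv(t)=\frac1\pi\sum_{s\ne0}v(t-s)/s$. We use M. Riesz's inequality with the sharp constant of Bañuelos and Kwaśnicki [22]. If $q\ge2$ and $1/p+1/q=1$, then
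$$\|Hv\|_{\ell^p(\mathbb Z)}\le\cot\Big(\frac{\pi}{2q}\Big)\|v\|_{\ell^p(\mathbb Z)}\le\frac{2q}{\pi}\|v\|_{\ell^p(\mathbb Z)}.\tag{7}$$

For an integer $L\ge1$, let $W=\{0,\dots,3L-1\}$ and $I=\{L,\dots,2L-1\}$. For $u:W\to\mathbb R$ and $t\in I$, define
$$Ku(t)=\sum_{s=1}^L\frac{u(t+s)-u(t-s)}{s}.$$

**Lemma B.1.** *If $u>0$ and $\max u\le e^\kappa\min u$, then $\sum_{t\in I}|Ku(t)|\le12\kappa\sum_{x\in W}u(x)$.*

*Proof.* Put $A=\sum_{x\in W}u(x)$ and $B=(1-e^{-\kappa})A$. Let $v=u-\min u$ on $W$, and let $v=0$ elsewhere. Then $Ku=Kv$ on $I$. Since $e^{-\kappa}A\le3L\min u\le A$,
$$\|v\|_1\le B,\qquad\|v\|_\infty\le(e^\kappa-1)\min u\le e^\kappa B/L.$$
Take $q=\max\{2,\kappa\}$ and its conjugate exponent $p$. Then
$$\|v\|_p\le\|v\|_1^{1/p}\|v\|_\infty^{1/q}\le e\,B\,L^{-1/q}.$$
The sum $Kv(t)$ is obtained from $-\pi Hv(t)$ by deleting the terms with $|s|>L$. Their absolute values total at most $\|v\|_1/L$. By Hölder's inequality on the $L$ points of $I$, and by (7),
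$$\sum_{t\in I}|Kv(t)|\le B+\pi L^{1/q}\|Hv\|_p\le(1+2eq)B.$$
Finally, $B\le\min\{\kappa,1\}A$. If $\kappa\le2$, the bound is at most $(1+4e)\kappa A\le12\kappa A$. If $\kappa>2$, it is at most $(1+2e\kappa)A\le6\kappa A$. ∎

*Proof of Theorem 4.3.* Take $L=\lfloor(\Delta+1)/3\rfloor\ge1$. Then $W\subseteq\{0,\dots,\Delta\}$, so the points of $W$ are pairwise neighbors. Let $h_L=\sum_{s=1}^L1/s$. Since $\Delta\le3L+1\le(L+1)^2$, we have $\ln\Delta\le2h_L$.

*The consumers.* For $t\in I$, consumer $\mathsf c_t$ puts prior mass $1/(2sh_L)$ on each of $t-s$ and $t+s$, for $s=1,\dots,L$. Her loss is
$$\ell_t(x,r)=\big(|r-x|-|x-t|+1\big)_+ .$$
It is convex in $r$ and nondecreasing in $|r-x|$.

*Her tailored mechanism.* Start from the answer $t+1$ if $x>t$, and from $t-1$ otherwise. Switch to the other of these two answers with probability $1/(1+e^\varepsilon)$. This mechanism is $\varepsilon$-DP. For $x\ne t$, the loss is $0$ without a switch and $2$ with a switch. Thus
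$$\mathrm{OPT}_{\mathsf c_t}(\varepsilon)\le\frac{2}{1+e^\varepsilon}=\frac1{R_\varepsilon}.\tag{8}$$

*Her risk under a common release.* Let $U$ be $\kappa$-DP and let $\nu$ be the law of $U(0)$. For $x\in W$, let $u_y(x)$ be the density of $U(x)$ at $y$ with respect to $\nu$. For $\nu$-almost every $y$, the function $u_y$ satisfies the hypothesis of Lemma B.1.

Let $\chi(r)$ be $r-t$ clipped to $[-1,1]$. For every real $r$ and every $x\ne t$,
$$\ell_t(x,r)\ge1-\operatorname{sgn}(x-t)\,\chi(r).$$
For $x>t$, this follows from $|r-x|-|x-t|\ge t-r$. The case $x<t$ is symmetric.

Given any remap $T$, put $\bar\chi(y)=\mathbb E\,\chi(T(y))\in[-1,1]$. The risk of $T\circ U$ is at least
$$1-\frac1{2h_L}\int\bar\chi(y)\,Ku_y(t)\,d\nu(y)\ \ge\ 1-\frac1{2h_L}\int|Ku_y(t)|\,d\nu(y).$$
Each density integrates to one, so Lemma B.1 gives
$$\frac1L\sum_{t\in I}\int|Ku_y(t)|\,d\nu(y)\le\frac{12\kappa\cdot3L}{L}=36\kappa.$$
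Hence some $t\in I$ satisfies
$$\mathrm{cost}_{\mathsf c_t}(U)\ge1-\frac{18\kappa}{h_L}\ge1-\frac{36\kappa}{\ln\Delta}.$$
Together with (8), this proves the Bayesian case.

For the minimax case, keep the loss and take the support of the prior as the set of possible sums. The bound (8) still holds, and a maximum risk is at least the corresponding Bayesian risk. ∎

### B.5 Real-Valued Records

*Proof of Corollary 4.4.* The limit follows from Theorem 4.2 and from Theorem 4.3 with $\kappa=\varepsilon$. For real records, rescale them to $[0,\Delta]$, so that sums and answers lie in the real interval $[0,N]$.

*Lower bound.* The proof of Theorem 4.3 applies unchanged. Its tailored mechanisms are private on all real inputs, and its loss inequality holds for all real answers. The scale $\Delta$ is now arbitrary, so we let $\Delta\to\infty$ with $\kappa$ fixed.

*Upper bound.* Lemmas 3.1 and 3.2 do not require $x$ and $x'$ to be integers. For real $t\in[0,N)$, define $c_{t,x}$ as in Algorithm 1 with $R=R_\varepsilon$, and put $c_t=\sup_{x\le t}c_{t,x}$. Put $c_N=\infty$. As in Section B.3, $c_t$ is nondecreasing in $t$, and
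$$1-F_x(c_t)\le R_\varepsilon a_x(t)\quad(x\le t),\qquad F_x(c_t)\le R_\varepsilon b_x(t)\quad(x>t).$$
The second bound passes to the supremum by continuity of $F_x$.

Define $T(y)=\inf\{t\in[0,N]:c_t\ge y\}$. If $T(y)>t$, then $y>c_t$. If $T(y)<t$, then $y\le c_{t'}$ for some $t'<t$, and these events increase with $t'$. Therefore
$$\mathbb P(T(S(x))>t)\le R_\varepsilon\,\mathbb P(M(x)>t)\quad\text{for }t\ge x,$$
$$\mathbb P(T(S(x))<t)\le R_\varepsilon\,\mathbb P(M(x)<t)\quad\text{for }t\le x.$$
Adding these bounds gives, for every $d\ge0$,
$$\mathbb P(|T(S(x))-x|>d)\le R_\varepsilon\,\mathbb P(|M(x)-x|>d).$$
The same bound with $\ge d$ follows by taking limits for $d>0$, and is trivial for $d=0$. Every nonempty superlevel set of $\ell(x,\cdot)$ has one of these two forms. Integrating over the levels finishes the proof. ∎

### B.6 The Comparator

*Proof of Lemma 3.3.* Set
$$m=\lceil\log_2D\rceil,\qquad g=\lceil8\eta m\rceil,\qquad J=\lceil m/g\rceil,\qquad\theta=2\eta J.$$
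Then $J\le\frac1{8\eta}+1\le\frac1{4\eta}$, so $\theta\le1/2$.

For an input $z$, let $z_0=\lfloor z/D\rfloor$. Write $z\bmod D$ in base $2^g$ with digits $z_1,\dots,z_J$, most significant first. This is possible because $2^{gJ}\ge D$. Let $z_{<j}$ denote the prefix $(z_0,\dots,z_{j-1})$.

The release $C(z)$ has two independent parts.

- *Coarse part.* Publish $y=z_0+Z'$, where $Z'$ is staircase noise with parameter $\varepsilon'=-\ln(1-2\eta)$.
- *Fine part.* Publish a uniform $j\in\{1,\dots,J\}$ and independent uniform signs $\xi(\cdot)$, one for each possible prefix. Then publish a pair $(s,v)$. With probability $\theta$, the pair is $(\xi(z_{<j}),z_j)$. Otherwise it is uniform on $\{\pm1\}\times\{0,\dots,2^g-1\}$.

*Privacy.* The statistic $z_0$ has sensitivity one, so the coarse part costs $\varepsilon'\le2\eta/(1-2\eta)\le3\eta$.

The variables $j$ and $\xi$ do not depend on $z$. Given them, the probability of each pair lies between $(1-\theta)2^{-g-1}$ and $\theta+(1-\theta)2^{-g-1}$. As $\theta\le1/2$, the fine part costs at most $\ln(1+2^{g+2}\theta)$.

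- If $g=1$, then $J=m$, and this cost is at most $8\theta=16\eta m$.
- If $g\ge2$, then $8\eta m>1$ and $g\le16\eta m$. The cost is at most $(g+2)\ln2\le2g\ln2\le23\eta m$.

The total is at most $26\eta m$.

*Decoding.* Given $w$, with digits and prefixes defined in the same way, compute
$$\gamma_1=\operatorname{sgn}(y-w_0),\qquad\gamma_2=s\cdot\xi(w_{<j})\cdot\operatorname{sgn}(v-w_j),$$
where $\operatorname{sgn}(0)=0$. Let $\sigma_w$ be a random sign with conditional mean $(\gamma_1+\gamma_2)/2$.

Condition on $j$. On the uniform branch, $\gamma_2$ has mean zero. On the other branch, it has mean zero if $z_{<j}\ne w_{<j}$, and it equals $\operatorname{sgn}(z_j-w_j)$ if $z_{<j}=w_{<j}$. Now let $z\ne w$.

- If $z_0\ne w_0$, then all prefixes differ and $\mathbb E\gamma_2=0$. By (2), $\mathbb P(Z'>1)=e^{-\varepsilon'}/2$. Hence $\operatorname{sgn}(z-w)\,\mathbb E\gamma_1\ge1-e^{-\varepsilon'}=2\eta$.
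- If $z_0=w_0$, then $\mathbb E\gamma_1=0$. Exactly one $j$ has equal prefixes and unequal digits, and at that level $\operatorname{sgn}(z_j-w_j)=\operatorname{sgn}(z-w)$. Hence $\operatorname{sgn}(z-w)\,\mathbb E\gamma_2=\theta/J=2\eta$.

In both cases $\operatorname{sgn}(z-w)\,\mathbb E\sigma_w\ge\eta$, which is the second claim. ∎

### B.7 Optimal Budget

*Proof of Theorem 4.5.*

**Lower bounds.** Let $U$ be $\kappa$-DP and $(1,\varepsilon)$-universal. Theorem 4.3 with $R=1$ gives
$$\frac{36\kappa}{\ln\Delta}\ge1-\frac{2}{1+e^\varepsilon}=\tanh(\varepsilon/2).$$

Next, consider the consumer with a uniform prior on $\{0,1\}$ and loss $\mathbb I(r\ne x)$. Randomized response gives her risk $1/(1+e^\varepsilon)$. Under any remap of $U$, her error probabilities $p_0$ and $p_1$ at the two sums satisfy $1-p_0\le e^\kappa p_1$ and $1-p_1\le e^\kappa p_0$. Her risk is therefore at least $1/(1+e^\kappa)$, so $\kappa\ge\varepsilon$.

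**Upper bound for every $\varepsilon$.** View mechanisms as row-stochastic matrices. Let $P$ be the transition matrix that moves from $x$ to a uniformly chosen neighbor other than $x$. Define
$$U=(1-\alpha)\sum_{j\ge0}\alpha^jP^j=(1-\alpha)(\mathrm{Id}-\alpha P)^{-1}.$$
This matrix is stochastic and satisfies $U=(1-\alpha)\mathrm{Id}+\alpha PU$. Each sum has at most $2\Delta$ other neighbors. So for distinct neighbors $x,x'$ and every $y$,
$$U(x,y)\ge\frac{\alpha}{2\Delta}U(x',y).$$
Thus $U$ is $(\varepsilon+\ln(2\Delta))$-DP.

Let $M$ be $\varepsilon$-DP with outputs in $\mathcal X$, and put $T=(M-\alpha PM)/(1-\alpha)$. The entries of $T$ are nonnegative by the privacy of $M$, and its rows sum to one. So $T$ is a remap, and $UT=M$.

**Upper bound for $\varepsilon\le1/20$.** We analyze Algorithm 2. Here $\eta\le2.06\,\varepsilon\le1/8$, so Lemma 3.3 applies. With $m=\lceil\log_2(2\Delta)\rceil\ge2$, the three independent parts of the release cost at most
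$$2\varepsilon+26\eta m\le55\,\varepsilon m.$$

Fix an $\varepsilon$-DP target $M$ with outputs in $\mathcal X$. For $x\le t<x'$, put $k=\lfloor x'/\Delta\rfloor-\lfloor x/\Delta\rfloor\ge0$. By Lemma 3.1(1), the error pair of $\widetilde M$ lies in $\Omega_k$. By Lemma 3.1(3), it lies in $\mathcal E_S(x,x')$. Hence Theorem 4.1 applies to $\widetilde M$ with $R=1$.

Fix $x$ and a radius $d\ge0$. Call an answer $r$ *bad* if $|r-x|>d$. Let $p$, $\tilde p$ and $p^*$ be the probabilities that $T(S(x))$, $\widetilde M(x)$ and $M(x)$ are bad. Theorem 4.1 for the indicator loss gives $p\le\tilde p$. Since $x$ and $\Delta\lfloor x/\Delta\rfloor$ are neighbors, (1) gives $p^*\ge f_\varepsilon(\tilde p)$.

Let $\psi(q)=q-\eta q(1-q)$, which is increasing on $[0,1]$. For $q\in[0,1]$,
$$f_\varepsilon(q)\ \ge\ q-(e^\varepsilon-1)\min\{q,1-q\}\ \ge\ q-2(e^\varepsilon-1)q(1-q)=\psi(q).$$

Suppose exactly one of $r_1,r_2$ is bad. Then the other is strictly closer to $x$, so $2x\ne r_1+r_2$. The larger candidate is the closer one exactly when $2x>r_1+r_2$. The comparator is independent of $(r_1,r_2)$, so the algorithm picks the bad candidate with probability at most $(1-\eta)/2$. The final answer is therefore bad with probability at most
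$$p^2+2p(1-p)\frac{1-\eta}2=\psi(p)\le\psi(\tilde p)\le f_\varepsilon(\tilde p)\le p^*.$$
This holds for every $x$ and $d$. Every loss is a nondecreasing function of $|r-x|$, so the final answer has expected loss at most that of $M$ at every $x$. The release is $(1,\varepsilon)$-universal.

**Order of growth.** We have $\tanh(\varepsilon/2)=\Theta(\min\{\varepsilon,1\})$, so the lower bound has the claimed order. Algorithm 2 matches it for $\varepsilon\le1/20$, and the bound $\varepsilon+\ln(2\Delta)$ matches it for $\varepsilon>1/20$. ∎

## C Non-Oblivious Competitors

Suppose the tailored mechanism may depend on the whole database. As in [2, Section 6.2], charge it at each sum for the worst database with that sum.

**Proposition C.1.** *Against such $\varepsilon$-DP competitors, the $\varepsilon$-DP staircase release $S(x)=x/\Delta+Z$ has ratio at most $e^\varepsilon$.*

*Proof.* Restrict the competitor to the databases $(\Delta,\dots,\Delta,\,x\bmod\Delta,\,0,\dots,0)$ obtained by filling records from the left. There is one for each sum $x$, and the restriction cannot increase the risk.

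For $x<x'$ and $k=\lfloor(x'-x)/\Delta\rfloor$, the two databases differ in at most $k+2$ records. Iterating (1) places their error pairs in $\Omega_{k+2}$. By (2), $e^\varepsilon G(u)\ge G(u-1)$ for all $u$. Hence
$$e^\varepsilon\big(G(u),\,G(k+2-u)\big)\ \ge\ \big(G(u-1),\,G(k-(u-1))\big).$$
The cut-off $x/\Delta+u-1$ shows that the right-hand side lies in $\mathcal E_S(x,x')$. By Lemma 3.1(2), $e^\varepsilon\Omega_{k+2}\subseteq\mathcal E_S(x,x')$. Apply Theorem 4.1 with $R=e^\varepsilon$. ∎
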